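# Iteratively Reweighted Least Squares for Sparse Recovery with Nearly Dimension-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse recovery and robust regression often reduce to minimizing an $\ell_1$-norm over an affine subset of $\mathbb R^N$. Iteratively reweighted least squares (IRLS) solves such problems in few iterations in practice, but its best global guarantee for sparse recovery allows a number of iterations polynomial in $N$ for each halving of the error. Kümmerle, Mayrink Verdun and Stöger (2021) asked whether a dimension-independent global rate holds. We answer this question for their algorithm, without modifying it. Let $L=\log(eN/m)$. With $m$ Gaussian measurements, the halving time is $O(L^3)$ from every initialization, and it can be $\Omega(L/\log^2L)$ even from the least-squares initialization. Thus, the worst-case rate is dimension-independent exactly when $N/m$ is bounded. The upper bound follows from a deterministic theorem that also covers subsampled orthogonal transforms, approximately sparse vectors and robust regression. With a geometric smoothing schedule, the same rate holds down to the phase transition of basis pursuit.

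## 1 Introduction

A learner often has to recover a high-dimensional vector from a small number of linear measurements, knowing only that the vector is nearly sparse. A closely related task is to fit a linear model when some labels have been corrupted. The standard estimator in both cases minimizes an $\ell_1$-norm over an affine set:

$$
\min_{x\in\mathbb R^N}\ \|x\|_1\quad\text{s.t.}\quad Ax=y,\qquad A\in\mathbb R^{m\times N}. \tag{1}
$$

This is the *basis pursuit* problem.

One of the oldest methods for (1) is *iteratively reweighted least squares* (IRLS). It repeatedly minimizes a weighted sum of squares, with weights inversely proportional to the entries of the previous solution. It needs no step size, and a few dozen iterations typically suffice.

The known guarantees are much weaker. Kümmerle, Mayrink Verdun and Stöger (2021) proved that, under the null space property, IRLS converges globally with contraction factor $1-c/(\rho_1N)$, where $\rho_1$ is the null space constant of order one. When $N\ge 2m$, the corresponding halving time is at least of order $N/\sqrt m\ge\sqrt N$ (Appendix A). Their experiments showed that an adversarial initialization does slow down the first steps as $N$ grows, while the usual initialization showed no such effect. They left open the following question: does IRLS admit a global convergence rate that is independent of the dimension?

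**Contributions.** We first analyze the algorithm of Kümmerle et al. (2021) for sparse recovery (Section 4). For Gaussian measurements and sparsity $s\le cm/L$, where $L=\log(eN/m)$, we prove that

$$
\|x^k-x^*\|_1\le 4\cdot2^{-\lfloor k/T\rfloor}\|x^0-x^*\|_1+48\,\sigma_s(x^*),\qquad T=O(L^3).
$$

Here $\sigma_s(x^*)$ is the $\ell_1$-distance from $x^*$ to the $s$-sparse vectors. With high probability, the bound holds simultaneously for all vectors $x^*$ and all initializations. We also prove that $T=\Omega(L/\log^2L)$ is necessary, even from the least-squares solution or from a bounded perturbation of its weights. For subsampled Hadamard or cosine transforms we obtain $T=O(\log^6N)$, and for robust regression with a Gaussian design we obtain $T=O(1)$.

We then drop the null space property (Section 5). With a geometric smoothing schedule, the halving time remains $O(L^3)$ once $m$ exceeds the phase transition of basis pursuit by any fixed factor. For an arbitrary right-hand side, polylogarithmically many iterations give any fixed relative accuracy in the objective.

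All the upper bounds come from one theorem that analyzes a window of consecutive iterations (Section 3). We count exact least-squares solves and do not optimize constants.

**Related work.** Daubechies et al. (2010) proved convergence of IRLS under the null space property, with a linear rate in a neighborhood of the solution. The size of that neighborhood depends on the smallest nonzero entry of $x^*$. Aravkin et al. (2019) proposed tying the smoothing parameter to the best $s$-term approximation error.

The closest results to ours are those of Kümmerle et al. (2021) and their extension to robust regression by Peng et al. (2022). Both bound the progress of a single step, and both obtain halving times polynomial in $N$. They assume only a null space condition. We need an additional delocalization condition, which we verify for the standard measurement ensembles. Appendix A discusses further related work and the origin of the ideas that we reuse.

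Section 2 introduces the notation and the conditions on $A$. Section 3 describes the algorithm and the general progress bound. Sections 4 and 5 derive the convergence guarantees. All proofs are in the appendices.

## 2 Preliminaries

Throughout, $m<N$ and $y$ lies in the range of $A$. We write $\mathcal F=\{x:Ax=y\}$ for the feasible set, $K$ for the kernel of $A$, and $K^\perp$ for its row space. For $B\subseteq[N]$, the vector $x_B$ agrees with $x$ on $B$ and is zero elsewhere. Vectors are divided entrywise, and $(a)_+=\max(a,0)$. The function $\sigma_s$ is 1-Lipschitz for the $\ell_1$-norm, and $\sigma_0(x)=\|x\|_1$. The letters $C$ and $c$ denote positive absolute constants, and $L=\log(eN/m)\ge1$. A *Gaussian* matrix has independent standard normal entries.

**Null space property.** For $\rho\in[0,1)$, the matrix $A$ satisfies $\mathrm{NSP}(s,\rho)$ if $\|h_S\|_1\le\rho\|h_{S^c}\|_1$ for all $h\in K$ and $|S|\le s$. We recall its standard consequence. Let $x,x'\in\mathcal F$, let $h=x-x'$, and let $S$ index the $s$ largest entries of $x'$ in magnitude. By the triangle inequality,

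$$
\|x\|_1-\|x'\|_1+2\sigma_s(x')\ \ge\ \|h_{S^c}\|_1-\|h_S\|_1\ \ge\ (1-\rho)\|h_{S^c}\|_1\ \ge\ \frac{1-\rho}{1+\rho}\|h\|_1. \tag{2}
$$

**Delocalization.** Our rates depend on how much the vectors of $K$ and $K^\perp$ can concentrate on a few coordinates.

**Definition 1.** Let $t\in[N]$ and $\kappa\ge1$. The matrix $A$ is *$(t,\kappa)$-delocalized* if, for every $B\subseteq[N]$ with $|B|\le t$,

$$
\|h_B\|_2\le\frac{\|h\|_1}{\sqrt t}\qquad\text{for all }h\in K, \tag{3}
$$

$$
\|z_B\|_2^2\le\frac{\kappa t}{N}\|z\|_2^2\qquad\text{for all }z\in K^\perp. \tag{4}
$$

Condition (3) is the usual $\ell_2$ form of the null space property. Condition (4) always holds with $\kappa=N/t$, and it holds with a much smaller $\kappa$ for typical measurement matrices. Both conditions depend on $A$ only through $K$. The following lemma is proved in Appendix B.1.

**Lemma 2.**

(i) *A $(t,\kappa)$-delocalized matrix satisfies $\mathrm{NSP}(s,1/3)$ for all $s\le t/16$.*

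(ii) *Let $3\le r\le N$ and $t=\lfloor r/3\rfloor$. Suppose that $A$ has the restricted isometry property of order $r$, that is, $\frac12\|x\|_2^2\le\|Ax\|_2^2\le\frac32\|x\|_2^2$ for all $r$-sparse $x$. Then (3) holds. If also $AA^\top\succeq\lambda I$ with $\lambda>0$, then (4) holds for every $\kappa\ge 3N/(2\lambda t)$.*

(iii) *There is an absolute constant $c_0>0$ with the following property. If $A$ is Gaussian and $m\ge16L/c_0$, then, with probability at least $1-3e^{-c_0m}$, the matrix $A$ is $(t,\kappa)$-delocalized with $c_0m/L\le t\le m$ and $\kappa=24m/t$.*

## 3 Joint optimization problem and progress bound

IRLS is alternating minimization of the function

$$
F(x,u)=\sum_{i=1}^N\phi(x_i,u_i),\qquad \phi(a,b)=\frac12\Big(\frac{a^2}{b}+b\Big),
$$

where $u_i>0$ is the reciprocal of the weight of coordinate $i$ (Daubechies et al., 2010). In these variables the objective is jointly convex, since $a^2/b$ is quadratic-over-linear (Boyd and Vandenberghe, 2004). We use this fact through the following identity, valid for all $g\in\mathbb R$:

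$$
\phi(a,b)=ga+\frac{1-g^2}{2}\,b+\frac b2\Big(\frac ab-g\Big)^2. \tag{5}
$$

> **Algorithm 1** (IRLS)
>
> **Input:** $A$, $y$, a starting point $x^0\in\mathcal F$, and a rule producing $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$.
>
> For $k=0,1,2,\dots$:
>
> 1. Compute $\varepsilon_k$. If $\varepsilon_k=0$, stop.
> 2. Set $u^k_i=\max(|x^k_i|,\varepsilon_k)$ for all $i\in[N]$.
> 3. Set $x^{k+1}=\operatorname{argmin}_{x\in\mathcal F}\sum_i x_i^2/u_i^k$.

Allowing any feasible $x^0$ covers every choice of initial weights. We use the shorthands

$$
J_k=F(x^k,u^k),\qquad g^k=x^k/u^k\in[-1,1]^N,\qquad z^k=x^{k+1}/u^k.
$$

The optimality condition of step 3 is $z^k\in K^\perp$, and we call $z^k$ the *dual vector*. If the algorithm stops at iteration $k$, we set $x^j=x^k$, $\varepsilon_j=0$ and $J_j=\|x^k\|_1$ for all $j\ge k$. The next lemma, proved in Appendix B.2, holds for every matrix $A$.

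**Lemma 3.** *The iterates of Algorithm 1 have the following properties.*

(i) *The sequence $J_k$ is nonincreasing, and $\|x^k\|_1\le J_k\le\|x^k\|_1+N\varepsilon_k/2$.*

(ii) *If $\varepsilon_{k+1}>0$, then*

$$
J_k-J_{k+1}\ge\frac12\sum_iu_i^k\Big[(g_i^k-z_i^k)^2+(z_i^k-g_i^{k+1})^2\Big].
$$

(iii) *If $\varepsilon_{k+1}>0$, $x^*\in\mathcal F$ and $h=x^k-x^*$, then*

$$
J_k-\|x^*\|_1\le\frac{N\varepsilon_k}{2}+\sqrt{2(J_k-J_{k+1})\|h\|_1}+\sum_i(|z_i^k|-1)_+|h_i|.
$$

**From one step to a window of steps.** By (iii), a step far from the optimum can be slow only if $|z_i^k|>1$ on coordinates that carry much of the error. This occurs when a large entry of $x^*$ is currently estimated as nearly zero.

Such a state cannot last. Since $u_i^{k+1}\ge|z_i^k|u_i^k$, a coordinate grows geometrically while $|z_i^k|$ stays above one by a margin. To keep the algorithm slow, the dual vector must therefore move. By (4), moving it on a few coordinates requires a much larger movement overall. By (ii), that movement forces the objective to decrease. The following theorem makes this argument precise. Its proof is in Appendix B.3.

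**Theorem 4.** *Let $A$ be $(t,\kappa)$-delocalized, let $\gamma\in(0,1]$ and $\beta\ge1$, and set*

$$
W=1+\Big\lceil\frac1\gamma\log_2\frac{4\beta N}{t}\Big\rceil. \tag{6}
$$

*Let $x^*\in\mathcal F$, an index $a\ge0$ and a number $R>0$ satisfy*

$$
\max\big(\|x^a-x^*\|_1,\ \|x^{a+W}-x^*\|_1\big)\le R\le\beta N\varepsilon_{a+W}.
$$

*Then at least one of the following inequalities holds:*

$$
J_a-\|x^*\|_1\le\frac{N\varepsilon_a}{2}+3\gamma R, \tag{7}
$$

$$
J_a-J_{a+W}\ge\frac{\gamma^2R}{36\,\beta\kappa W}. \tag{8}
$$

The theorem assumes neither sparsity of $x^*$ nor a particular smoothing rule.

## 4 Convergence rate for sparse recovery

In this section, $y=Ax^*$ and the smoothing parameter follows the adaptive rule

$$
\varepsilon_k=\frac{\eta}{N}\min_{j\le k}\sigma_s(x^j), \tag{9}
$$

with a parameter $\eta>0$. For $\eta=1$, Algorithm 1 is the algorithm of Kümmerle et al. (2021).

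**Upper bound.** The proofs of the next two results are in Appendix C.1.

**Theorem 5.** *Let $A$ be $(t,\kappa)$-delocalized and satisfy $\mathrm{NSP}(s,\rho)$. Let $0<\eta<2(1-\rho)$, and set*

$$
\alpha=\frac{1-\rho}{1+\rho},\qquad\theta=1-\frac{\eta}{2(1-\rho)}.
$$

*There is a positive integer*

$$
T\le\frac{C\kappa}{\alpha^4\theta^4\eta}\log^2\frac{4N}{t\alpha\eta}
$$

*such that, for every $x^*\in\mathbb R^N$, every $x^0\in\mathcal F$ and every $k\ge0$, Algorithm 1 with rule (9) satisfies*

$$
\|x^k-x^*\|_1\le\frac2\alpha\,2^{-\lfloor k/T\rfloor}\|x^0-x^*\|_1+\frac{6}{\alpha\theta}\,\sigma_s(x^*).
$$

For $\eta=1$, the condition is $\rho<1/2$, as in Kümmerle et al. (2021). The choice $\eta=1-\rho$ covers every $\rho<1$.

**Corollary 6.** *Let $A$ be Gaussian, $1\le s\le c_0m/(16L)$ and $\eta=1$. With probability at least $1-3e^{-c_0m}$, there is $T\le CL^3$ such that, for all $x^*$, all $x^0\in\mathcal F$ and all $k\ge0$,*

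$$
\|x^k-x^*\|_1\le4\cdot2^{-\lfloor k/T\rfloor}\|x^0-x^*\|_1+48\,\sigma_s(x^*). \tag{10}
$$

**Subsampled orthogonal transforms.** Suppose that $AA^\top=(N/m)I$ and that $A$ has the restricted isometry property of order $r$. By Lemma 2 and Theorem 5, the bound (10) holds for $1\le s\le\lfloor r/3\rfloor/16$, with

$$
T=O\Big(\frac mr\log^2\frac{2N}{r}\Big).
$$

For example, let $A$ consist of $m$ distinct random rows of an orthogonal matrix with entries $O(1/\sqrt N)$, scaled by $\sqrt{N/m}$. With high probability one can take $r=\Omega(m/\log^4N)$ (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Chapter 12). This gives $T=O(\log^6N)$.

**Robust regression.** Let $X\in\mathbb R^{N\times d}$ be Gaussian with $d\le N/2$. The labels are $b=Xw^*+x^*$, where the corruption $x^*$ may depend on $X$. IRLS for least absolute deviations is Algorithm 1 applied to the residuals $x^k=b-Xw^k$, with $K$ equal to the range of $X$. This subspace is distributed as the kernel of a Gaussian matrix with $m=N-d$ rows, so $L\le2$. For $1\le s\le c_0N/64$, Corollary 6 gives, with probability at least $1-3e^{-c_0N/2}$,

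$$
\|X(w^k-w^*)\|_1\le4\cdot2^{-\lfloor k/T\rfloor}\|X(w^0-w^*)\|_1+48\,\sigma_s(x^*),
$$

where $T$ is an absolute constant.

**Lower bound.** The dependence on $N/m$ cannot be removed, even for the standard initialization. The least-squares solution underestimates the nonzero entries of $x^*$ by a factor of order $N/m$, and condition (4) limits how quickly they can grow. The proof is in Appendix C.2.

**Theorem 7.** *Let $A$ be $(t,\kappa)$-delocalized, let $1\le s\le t/16$, and set $Q=\kappa t/s$. Let $x^*\in\{-1,0,1\}^N$ have exactly $s$ nonzero entries. Run Algorithm 1 with rule (9) and $\eta=1$, starting from $x^0=\operatorname{argmin}_{x\in\mathcal F}\sum_ix_i^2/p_i$ for any $p\in[1,2]^N$. Then $\|x^0-x^*\|_1\le2s\sqrt Q$, and*

$$
\|x^k-x^*\|_1\ge\frac s4\qquad\text{for all }k<\frac{\log\big(N/(32\kappa t)\big)}{8\log Q}.
$$

*In particular, suppose that $A$ is Gaussian, that the event of Lemma 2(iii) holds, that $s=\lfloor c_0m/(16L)\rfloor$, and that $L$ exceeds an absolute constant. If $\|x^k-x^*\|_1\le M2^{-\lfloor k/T\rfloor}\|x^0-x^*\|_1$ for all $k$, with $T$ a positive integer and $M\ge1$, then $T\ge c_ML/\log^2L$, where $c_M>0$ depends only on $M$.*

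Thus, for Gaussian measurements and $s=\lfloor c_0m/(16L)\rfloor$, the best halving time in (10) lies between $\Omega(L/\log^2L)$ and $O(L^3)$. It is bounded if and only if $N/m$ is bounded.

## 5 Convergence rate – more general settings

**Sharp minima.** The null space property guarantees recovery of all sparse vectors at once. For a fixed vector, basis pursuit can succeed with fewer measurements. Call $x^*\in\mathcal F$ an *$\alpha$-sharp minimizer*, for $\alpha\in(0,1]$, if

$$
\|x\|_1-\|x^*\|_1\ge\alpha\|x-x^*\|_1\qquad\text{for all }x\in\mathcal F.
$$

In this setting we use the geometric schedule

$$
\varepsilon_k=2^{-\lfloor k/T\rfloor}\,\frac{\|x^0\|_1}{N}, \tag{11}
$$

which does not involve the sparsity.

**Theorem 8.** *Let $A$ be $(t,\kappa)$-delocalized and let $x^*\neq0$ be an $\alpha$-sharp minimizer. For every integer $T\ge C\kappa\alpha^{-4}\log^2\frac{2N}{t\alpha}$ and every $x^0\in\mathcal F$, Algorithm 1 with schedule (11) satisfies, for all $k\ge0$,*

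$$
\|x^k-x^*\|_1\le\frac2\alpha\,2^{-\lfloor k/T\rfloor}\|x^0\|_1.
$$

Fix $x^*\ne0$ with support $S$, and define

$$
\mathcal C=\big\{h:\langle\operatorname{sgn}(x^*),h\rangle+\|h_{S^c}\|_1\le0\big\},\qquad m^*=\mathbb E_{g\sim\mathcal N(0,I)}\Big(\sup_{h\in\mathcal C,\ \|h\|_2\le1}\langle g,h\rangle\Big)^2.
$$

The number $m^*$ is the statistical dimension of the descent cone $\mathcal C$. It is the location of the phase transition between failure and success of basis pursuit with Gaussian measurements (Amelunxen et al., 2014).

**Corollary 9.** *Fix $x^*\ne0$ and $\xi\in(0,1]$. Let $A$ be Gaussian with $m\ge\max\big((1+\xi)m^*,\,16L/c_0\big)$, let $y=Ax^*$, and let $T\ge C\xi^{-4}L\big(L+\log\frac1\xi\big)^2$ be an integer. With probability at least $1-5e^{-c\xi^2m}$, for all $x^0\in\mathcal F$ and $k\ge0$, Algorithm 1 with schedule (11) satisfies*

$$
\|x^k-x^*\|_1\le\frac{48}{\xi}\,2^{-\lfloor k/T\rfloor}\|x^0\|_1.
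$$

Both results are proved in Appendix D.1.

**Arbitrary right-hand sides.** With no structure on $y$, rule (9) with $s=0$ still approximates the optimal value quickly. The proof is in Appendix D.2.

**Theorem 10.** *Let $A$ be $(t,\kappa)$-delocalized, let $y\ne0$, and let $V$ be the optimal value of (1). Run Algorithm 1 with rule (9), $s=0$ and $\eta\in(0,1/2]$. Then $\|x^k\|_1\le(1+2\eta)V$ for all*

$$
k\ge\frac{C\kappa}{\eta^5}\,\log^2\Big(\frac{2N}{t\eta}\Big)\log\Big(\frac{2\|x^0\|_1}{V}\Big).
$$

The least-squares initialization has $\|x^0\|_1\le\sqrt N\|x^0\|_2\le\sqrt N\,V$. For Gaussian $A$ and fixed $\eta$, the theorem therefore gives $O(L^3\log N)$ iterations, simultaneously for all $y$.

## 6 Conclusion

We showed that, for the standard measurement ensembles, the global halving time of IRLS is polylogarithmic in the dimension from every initialization. For Gaussian measurements, it is bounded in terms of $N/m$ alone, and some dependence on this ratio is necessary. Our bounds leave the exponent of $\log(eN/m)$ between one and three. We also do not know whether the null space property alone, without delocalization, implies a polylogarithmic halving time.

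## Appendix A. Related work

To compare our bound with the halving time $O(\rho_1N)$ of Kümmerle et al. (2021), assume $N\ge2m$ and let $P$ be the orthogonal projection onto $K^\perp$. Some index $i$ has $P_{ii}\le m/N$. The vector $e_i-Pe_i\in K$ has $i$th entry at least $1/2$, and its other entries have $\ell_1$-norm at most $\sqrt{NP_{ii}}\le\sqrt m$. Hence $\rho_1N\ge N/(2\sqrt m)$ for every such matrix.

Our proof of Theorem 5 follows that paper in comparing the smoothing parameter, the objective gap and the error. The new ingredient is Theorem 4, which replaces their one-step decrease. It is consistent with their experiments, because it allows individual steps to be slow.

For general matrices, Beck (2015) gave sublinear rates for IRLS with fixed smoothing. Straszak and Vishnoi (2016) and Ene and Vladu (2019) proved polynomial iteration bounds for damped or otherwise modified reweighting rules. The principle that a persistently violated constraint forces geometric growth of a weight is standard in multiplicative-weights analyses of least-squares methods (Christiano et al., 2011). We combine it with a bound on the movement of the dual vector, which lets us treat undamped updates.

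Mukhoty et al. (2019) used stagewise geometric smoothing to obtain global linear convergence in robust regression with a sufficiently small fraction of corruptions. The link between sharpness, oversampling and linear convergence appears, for restarted first-order methods, in Roulet et al. (2020). Section 5 uses both ideas.

Dimension-free rates under restricted isometry are known for other algorithms, such as iterative hard thresholding (Blumensath and Davies, 2009). Our results concern the rate of IRLS itself.

## Appendix B. General analysis of IRLS

### B.1 Proof of Lemma 2

(i) For $h\in K$ and $|S|\le s\le t/16$, condition (3) gives $\|h_S\|_1\le\sqrt s\|h_S\|_2\le\|h\|_1/4$. Thus $\|h_S\|_1\le\|h_{S^c}\|_1/3$.

(ii) We use the standard block decomposition. Let $h\in K$, and split $[N]$ into consecutive blocks $B_0,B_1,\dots$ of size $r$ in order of decreasing $|h_i|$, where the last block may be smaller. Then $\|h_{B_j}\|_2\le\|h_{B_{j-1}}\|_1/\sqrt r$ for $j\ge1$. Since $Ah=0$,

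$$
\sqrt{\tfrac12}\,\|h_{B_0}\|_2\le\|Ah_{B_0}\|_2\le\sum_{j\ge1}\|Ah_{B_j}\|_2\le\sqrt{\tfrac32}\,\frac{\|h\|_1}{\sqrt r}.
$$

For $|B|\le t\le r/3$, we obtain $\|h_B\|_2\le\|h_{B_0}\|_2\le\|h\|_1/\sqrt t$, which is (3).

For $z=A^\top v$ and $|B|\le t$, the upper isometry bound gives $\|z_B\|_2^2\le\frac32\|v\|_2^2$. Also $\|z\|_2^2\ge\lambda\|v\|_2^2$. These two inequalities give (4).

(iii) We use two published facts about a Gaussian matrix $A$.

- There is a constant $C_1$ such that, if $m\ge C_1r\log(eN/r)$, then $A/\sqrt m$ has the restricted isometry property of order $r$ with probability at least $1-2e^{-m/C_1}$ (Baraniuk et al., 2008).
- The smallest of the $m$ singular values of $A$ is at least $\sqrt N-\sqrt m-\tau$ with probability at least $1-e^{-\tau^2/2}$ (Davidson and Szarek, 2001).

Let $r=\lfloor c_1m/L\rfloor$ with $c_1\in(0,1)$. The function $r\mapsto r\log(eN/r)$ is increasing on $(0,N]$, so

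$$
r\log\frac{eN}{r}\le\frac{c_1m}{L}\Big(L+\log\frac L{c_1}\Big)\le c_1m\Big(2+\log\frac1{c_1}\Big).
$$

Fix $c_1$ so that the right-hand side is at most $m/C_1$, and set $c_0=\min(c_1/6,\,1/C_1,\,1/32)$. For $m\ge16L/c_0$, we have $r\ge3$, and $t=\lfloor r/3\rfloor$ lies in $[c_0m/L,\,m]$. By (ii), condition (3) holds with probability at least $1-2e^{-c_0m}$.

If $N<4m$, then $\kappa=24m/t\ge N/t$ and (4) is trivial. Otherwise, take $\tau=\sqrt N/4$. With probability at least $1-e^{-N/32}$, the matrix $A/\sqrt m$ satisfies the hypothesis of (ii) with $\lambda=N/(16m)$. This gives (4) with $\kappa=24m/t$. ∎

### B.2 Proof of Lemma 3

(i) We have $\phi(a,b)\ge|a|$, so $J_k\ge\|x^k\|_1$. For each $i$, either $|g_i^k|=1$ or $u_i^k=\varepsilon_k$. Thus (5) with $g=g_i^k$ gives

$$
\phi(x_i^k,u_i^k)=g_i^kx_i^k+\frac{1-(g_i^k)^2}{2}\,u_i^k\le g_i^kx_i^k+\frac{\varepsilon_k}{2}. \tag{12}
$$

Summing over $i$ gives $J_k\le\|x^k\|_1+N\varepsilon_k/2$. Monotonicity follows from (ii) when $\varepsilon_{k+1}>0$. If the algorithm stops at iteration $k+1$, then $J_{k+1}=\|x^{k+1}\|_1\le F(x^{k+1},u^k)\le J_k$.

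(ii) Apply (5) with $g=z_i^k$ at the points $(x_i^k,u_i^k)$ and $(x_i^{k+1},u_i^k)$, subtract, and sum over $i$:

$$
J_k-F(x^{k+1},u^k)=\langle z^k,x^k-x^{k+1}\rangle+\frac12\sum_iu_i^k(g_i^k-z_i^k)^2.
$$

The inner product vanishes, since $z^k\in K^\perp$ and $x^k-x^{k+1}\in K$.

Next, apply (5) with $g=g_i^{k+1}$ at the points $(x_i^{k+1},u_i^k)$ and $(x_i^{k+1},u_i^{k+1})$:

$$
F(x^{k+1},u^k)-J_{k+1}=\sum_i\frac{1-(g_i^{k+1})^2}{2}\,(u_i^k-u_i^{k+1})+\frac12\sum_iu_i^k(z_i^k-g_i^{k+1})^2.
$$

Each term of the first sum is nonnegative, because either $|g_i^{k+1}|=1$ or $u_i^{k+1}=\varepsilon_{k+1}\le u_i^k$. Adding the two identities proves (ii).

(iii) We drop the superscript $k$. Since $\langle z,h\rangle=0$,

$$
J_k-\|x^*\|_1=\sum_ir_i,\qquad r_i=\phi(x_i,u_i)-|x_i^*|-z_ih_i.
$$

For any $\nu\in[-1,1]$, we have $|x_i^*|\ge\nu(x_i-h_i)$. Together with (12), this gives

$$
r_i\le\frac{\varepsilon_k}{2}+(g_i-\nu)x_i+(\nu-z_i)h_i.
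$$

We choose $\nu$ according to the size of $h_i$.

- If $|h_i|\le u_i$, take $\nu=g_i$. The last two terms are at most $|g_i-z_i||h_i|$.
- If $|h_i|>u_i$, let $\nu$ be the projection of $z_i$ onto $[-1,1]$. Then $|g_i-\nu|\le|g_i-z_i|$ and $|\nu-z_i|=(|z_i|-1)_+$. Since $|x_i|\le u_i$, the last two terms are at most $|g_i-z_i|u_i+(|z_i|-1)_+|h_i|$.

As $\min(u_i,|h_i|)\le\sqrt{u_i|h_i|}$, both cases give

$$
r_i\le\frac{\varepsilon_k}{2}+|g_i-z_i|\sqrt{u_i|h_i|}+(|z_i|-1)_+|h_i|.
$$

Sum over $i$, apply the Cauchy–Schwarz inequality to the middle term, and use $\sum_iu_i(g_i-z_i)^2\le2(J_k-J_{k+1})$ from (ii). ∎

### B.3 Proof of Theorem 4

Write $\varepsilon=\varepsilon_{a+W}$ and $D=J_a-J_{a+W}$. By assumption, $N\varepsilon\ge R/\beta>0$. Moreover, $u_i^k\ge\varepsilon$ for all $i$ and all $k\le a+W$.

*Step 1: movement of the dual vector.* We compare $z^k$ and $z^{k+1}$ through $g^{k+1}$. By Lemma 3(ii),

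$$
\sum_{k=a}^{a+W-2}\|z^{k+1}-z^k\|_2^2\le2\sum_{k=a}^{a+W-2}\Big(\|z^k-g^{k+1}\|_2^2+\|g^{k+1}-z^{k+1}\|_2^2\Big)\le\frac{4D}{\varepsilon}.
$$

Let $o_i=\sum_{k=a}^{a+W-2}|z_i^{k+1}-z_i^k|$ be the total variation of coordinate $i$. Each difference $z^{k+1}-z^k$ lies in $K^\perp$. For $|B|\le t$, the triangle inequality, (4) and the Cauchy–Schwarz inequality give

$$
\|o_B\|_2\le\sqrt{\frac{\kappa t}{N}}\sum_{k=a}^{a+W-2}\|z^{k+1}-z^k\|_2\le\sqrt{\frac{4\kappa tWD}{N\varepsilon}}\le2\sqrt t\,\sqrt{\frac{\beta\kappa WD}{R}}. \tag{13}
$$

*Step 2: persistent violations.* Let

$$
\zeta_i=\min_{a\le k<a+W}|z_i^k|,\qquad v=x^{a+W}-x^a.
$$

Then $v\in K$ and $\|v\|_1\le2R$. Iterating $u_i^{k+1}\ge|x_i^{k+1}|=|z_i^k|u_i^k$ gives $|x_i^{a+W}|\ge\zeta_i^Wu_i^a$. Also $|x_i^a|\le u_i^a$. Hence, if $\zeta_i>1+\gamma$,

$$
|v_i|\ge(\zeta_i^W-1)\,u_i^a\ge\varepsilon\big(\zeta_i^W-(1+\gamma)^W\big)\ge\varepsilon W(1+\gamma)^{W-1}(\zeta_i-1-\gamma),
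$$

where the last step uses convexity of $\zeta\mapsto\zeta^W$.

By (6) and the inequality $1+\gamma\ge2^\gamma$, we have $W\ge1/\gamma$ and $(1+\gamma)^{W-1}\ge4\beta N/t$. Thus $\varepsilon W(1+\gamma)^{W-1}\ge4R/(\gamma t)$. It follows that, for every $i$,

$$
\zeta_i\le1+\gamma+\frac{\gamma t}{4R}|v_i|. \tag{14}
$$

*Step 3: violations at the start of the window.* Since $|z_i^a|\le\zeta_i+o_i$, inequality (14) gives

$$
(|z_i^a|-1)_+\le\gamma+f_i,\qquad\text{where }f_i=o_i+\frac{\gamma t}{4R}|v_i|.
$$

By (13), and by (3) applied to $v$, every set $B$ with $|B|\le t$ satisfies

$$
\|f_B\|_2\le\omega\sqrt t,\qquad\text{where }\omega=2\sqrt{\frac{\beta\kappa WD}{R}}+\frac\gamma2.
$$

Let $B$ index the $t$ largest entries of $f$. Then $f_i\le\omega$ for $i\notin B$. Applying (3) to $h=x^a-x^*\in K$, we obtain

$$
\sum_if_i|h_i|\le\|f_B\|_2\|h_B\|_2+\omega\|h\|_1\le2\omega R.
$$

Therefore,

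$$
\sum_i(|z_i^a|-1)_+|h_i|\le\gamma R+2\omega R=2\gamma R+4\sqrt{\beta\kappa WDR}.
$$

*Step 4: conclusion.* Insert this bound into Lemma 3(iii), and use $J_a-J_{a+1}\le D$ and $\beta\kappa W\ge1$:

$$
J_a-\|x^*\|_1\le\frac{N\varepsilon_a}{2}+2\gamma R+6\sqrt{\beta\kappa WDR}.
$$

If (7) fails, then $\gamma R<6\sqrt{\beta\kappa WDR}$, which implies (8). ∎

## Appendix C. Proofs of Section 4

### C.1 Proofs of Theorem 5 and Corollary 6

Write $\sigma=\sigma_s(x^*)$ and

$$
E_k=J_k-\|x^*\|_1+2\sigma.
$$

This sequence is nonincreasing. We first establish three comparisons:

$$
\alpha\|x^k-x^*\|_1\le E_k, \tag{15}
$$

$$
\frac{N\varepsilon_k}{2}\le\sigma+(1-\theta)E_k, \tag{16}
$$

$$
E_k\le2\sigma+\frac{3N\varepsilon_k}{\eta}. \tag{17}
$$

Let $S$ index the $s$ largest entries of $x^*$. Inequality (2) with $(x,x')=(x^k,x^*)$, together with $J_k\ge\|x^k\|_1$, gives (15). It also gives

$$
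\sigma_s(x^k)\le\|x^k_{S^c}\|_1\le\sigma+\frac{E_k}{1-\rho}.
$$

Since $N\varepsilon_k\le\eta\,\sigma_s(x^k)$ and $\eta<2$, this proves (16).

For (17), choose $j\le k$ attaining the minimum in (9), so that $N\varepsilon_k=N\varepsilon_j=\eta\,\sigma_s(x^j)$. Inequality (2) with $(x,x')=(x^*,x^j)$ gives $\|x^j\|_1-\|x^*\|_1\le2\sigma_s(x^j)$. By Lemma 3(i),

$$
J_k-\|x^*\|_1\le J_j-\|x^*\|_1\le\Big(\frac2\eta+\frac12\Big)N\varepsilon_k\le\frac{3N\varepsilon_k}{\eta},
$$

which is (17).

Now set $\gamma=\alpha\theta/6$ and $\beta=9/(\alpha\eta)$, let $W$ be given by (6), and define

$$
q=\frac{\gamma^2}{36\,\alpha\beta\kappa W}=\frac{\alpha^2\theta^2\eta}{11664\,\kappa W}\le\frac12.
$$

We claim that, for every $a\ge0$,

$$
E_{a+W}\le\max\Big((1-q)E_a,\ \frac{6\sigma}{\theta}\Big). \tag{18}
$$

Suppose that (18) fails. Then $E_{a+W}>E_a/2$ and $E_{a+W}>6\sigma/\theta\ge6\sigma$. By (17),

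$$
\frac{3N\varepsilon_{a+W}}{\eta}\ge\frac23E_{a+W}\ge\frac{E_a}{3}.
$$

Thus $R=E_a/\alpha$ satisfies $0<R\le\beta N\varepsilon_{a+W}$. By (15), Theorem 4 applies with this $R$.

- If (7) holds, then (16) gives $E_a-2\sigma\le\sigma+(1-\theta)E_a+\theta E_a/2$. Hence $E_{a+W}\le E_a\le6\sigma/\theta$.
- If (8) holds, then $E_a-E_{a+W}\ge qE_a$.

Both cases contradict the failure of (18), so the claim holds.

Let $T=W\lceil1/q\rceil$. Since $W=O\big(\frac1{\alpha\theta}\log\frac{4N}{t\alpha\eta}\big)$, this $T$ satisfies the stated bound. Iterating (18) and using $(1-q)^{1/q}\le1/2$ gives

$$
E_k\le\max\Big(2^{-\lfloor k/T\rfloor}E_0,\ \frac{6\sigma}{\theta}\Big).
$$

Finally, $N\varepsilon_0/2\le\sigma_s(x^0)\le\sigma+\|x^0-x^*\|_1$, so Lemma 3(i) gives $E_0\le2\|x^0-x^*\|_1+3\sigma$. Since $3\le6/\theta$, Theorem 5 follows from (15).

For Corollary 6, the assumption on $s$ implies $m\ge16L/c_0$. On the event of Lemma 2(iii), we have $s\le t/16$, so $\mathrm{NSP}(s,1/3)$ holds by Lemma 2(i). Thus $\alpha=1/2$ and $\theta=1/4$. Moreover, $\kappa\le24L/c_0$ and $\log(8N/t)=O(L)$. Theorem 5 then gives (10) with $T=O(L^3)$. ∎

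### C.2 Proof of Theorem 7

Let $S$ be the support of $x^*$ and let $\mu=\kappa t/N$. Then $\mu N=Qs$ and $Q\ge16$.

*The starting point.* The vector $z=x^0/p$ lies in $K^\perp$. Let $H=\sum_i(x_i^0)^2/p_i$, so that $\|z\|_2^2\le H$ and $\|x^0\|_2^2\le2H$. By (4),

$$
H=\langle z,x^0\rangle=\langle z,x^*\rangle\le\sqrt s\,\|z_S\|_2\le\sqrt{\mu sH}.
$$

Hence $H\le\mu s$. It follows that

$$
\|x^0\|_1\le\sqrt{2NH}\le s\sqrt{2Q},\qquad\|x_S^0\|_1\le2\sqrt s\,\|z_S\|_2\le2\mu s.
$$

The first bound gives $\|x^0-x^*\|_1\le s\sqrt{2Q}+s\le2s\sqrt Q$. It also gives $\varepsilon_0\le\|x^0\|_1/N\le\mu$. Thus $\sum_{i\in S}u_i^0\le3\mu s$, and at most $s/4$ indices $i\in S$ have $u_i^0>16\mu$.

*Growth in one iteration.* Let $k$ be the first index with $\|x^k-x^*\|_1<s/4$. By Lemma 2(i), inequalities (15) and (17) hold with $\alpha=1/2$, $\eta=1$ and $\sigma=0$. They give $N\varepsilon_j\ge s/24$ for every $j<k$. For such $j$, optimality of $x^{j+1}$ gives

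$$
\varepsilon_j\|z^j\|_2^2\le\sum_i\frac{(x_i^{j+1})^2}{u_i^j}\le\sum_i\frac{(x_i^j)^2}{u_i^j}\le\|x^j\|_1\le J_0\le\frac32\|x^0\|_1\le3s\sqrt Q.
$$

By (4), $\|z_S^j\|_2^2\le72\mu N\sqrt Q=72\,sQ^{3/2}$. Jensen's inequality and $Q\ge16$ yield

$$
\frac1s\sum_{i\in S}\log\max(1,|z_i^j|)\le\frac12\log\big(1+72Q^{3/2}\big)\le2\log Q. \tag{19}
$$

*Total growth.* Since $\varepsilon_{j+1}\le u_i^j$, we have $\max(|x_i^{j+1}|,\varepsilon_{j+1})\le u_i^j\max(1,|z_i^j|)$. Therefore,

$$
|x_i^k|\le u_i^0\prod_{j<k}\max(1,|z_i^j|).
$$

More than $s/2$ indices $i\in S$ have $|x_i^k|\ge1/2$, because $\|x^k-x^*\|_1<s/4$. At least $s/4$ of them also have $u_i^0\le16\mu$, and for these the product is at least $1/(32\mu)$. All terms in (19) are nonnegative, so summing (19) over $j<k$ gives

$$
2k\log Q\ge\frac14\log\frac1{32\mu}.
$$

This proves the first statement.

For the second statement, $\kappa t=24m$ and $16\le Q\le CL$. At iteration $k=T\lceil\log_2(16M\sqrt Q)\rceil$, the assumed rate gives an error of at most $s/8$. Hence

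$$
T\,\big\lceil\log_2(16M\sqrt Q)\big\rceil\ge\frac{\log\big(N/(768m)\big)}{8\log Q}.
$$

For $L$ larger than an absolute constant, the numerator is at least $L/2$. This gives $T\ge c_ML/\log^2L$. ∎

## Appendix D. Proofs of Section 5

### D.1 Proofs of Theorem 8 and Corollary 9

**Proof of Theorem 8.** Set $\gamma=\alpha/12$ and $\beta=4/\alpha$, let $W$ be given by (6), and let $n=\lceil10368\,\kappa W/\alpha^2\rceil$. For a large enough constant $C$, the assumption on $T$ gives $T\ge nW$.

Write $\Delta_k=J_k-\|x^*\|_1$ and $D_j=2^{-j}\|x^0\|_1>0$. We prove by induction that $\Delta_{jT}\le2D_j$. The case $j=0$ follows from Lemma 3(i).

Assume the claim for $j$, and consider the $n$ windows starting at $a=jT+iW$, for $0\le i<n$. In each of them, $N\varepsilon_a=D_j$ and $N\varepsilon_{a+W}\ge D_j/2$. By sharpness and monotonicity, $\|x^k-x^*\|_1\le2D_j/\alpha$ for all $k\ge jT$. Thus Theorem 4 applies to each window with $R=2D_j/\alpha$.

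If (7) holds for some window, then $\Delta_a\le D_j/2+D_j/2=D_j$. Otherwise, by (8), each window decreases the objective by at least

$$
\frac{\alpha^2D_j}{10368\,\kappa W}\ge\frac{D_j}{n}.
$$

In both cases, $\Delta_{(j+1)T}\le D_j=2D_{j+1}$, which completes the induction. The theorem follows from $\alpha\|x^k-x^*\|_1\le\Delta_k\le2D_{\lfloor k/T\rfloor}$. ∎

**Proof of Corollary 9.** Let $\alpha=\xi/24$ and $s=|S|$. Define

$$
\psi(h)=\langle\operatorname{sgn}(x^*),h\rangle+\|h_{S^c}\|_1,\qquad\Sigma=\{h:\|h\|_2=1,\ \psi(h)\le\alpha\|h\|_1\}.
$$

We have $\|x^*+h\|_1-\|x^*\|_1\ge\psi(h)$ for all $h$. Hence $x^*$ is an $\alpha$-sharp minimizer whenever $K\cap\Sigma=\emptyset$.

Let $h\in\Sigma$. Since $\psi(h)\ge\|h\|_1-2\|h_S\|_1\ge\|h\|_1-2\sqrt s$, we have $\|h\|_1\le2\sqrt s/(1-\alpha)\le3\sqrt s$. With the unit vector $v=\operatorname{sgn}(x^*)/\sqrt s$, this gives

$$
\psi(h-3\alpha v)=\psi(h)-3\alpha\sqrt s\le0.
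$$

Thus $h-3\alpha v$ lies in $\mathcal C$ and has Euclidean norm at most $1+3\alpha$. The Gaussian width $w(\Sigma)=\mathbb E\sup_{h\in\Sigma}\langle g,h\rangle$ is invariant under translations. By Jensen's inequality,

$$
w(\Sigma)\le(1+3\alpha)\sqrt{m^*}\le\frac{1+\xi/8}{\sqrt{1+\xi}}\sqrt m\le\Big(1-\frac\xi8\Big)\sqrt m,
$$

where the last step uses $1/\sqrt{1+\xi}\le1-\xi/4$ on $[0,1]$.

Gordon's theorem (Gordon, 1988; Foucart and Rauhut, 2013, Theorem 9.21) implies that, for all $\tau>0$,

$$
\mathbb P\Big(\min_{h\in\Sigma}\|Ah\|_2\le\sqrt m-1-w(\Sigma)-\tau\Big)\le e^{-\tau^2/2}.
$$

Take $\tau=\xi\sqrt m/16$. If $\tau\ge1$, the threshold is nonnegative, so $\mathbb P(K\cap\Sigma\ne\emptyset)\le e^{-\tau^2/2}$. If $\tau<1$, then $2e^{-\tau^2/2}>1$. In both cases,

$$
\mathbb P(K\cap\Sigma\ne\emptyset)\le2e^{-\xi^2m/512}.
$$

On the event of Lemma 2(iii), $\kappa=O(L)$ and $\log\frac{2N}{t\alpha}=O\big(L+\log\frac1\xi\big)$. The corollary follows from a union bound and Theorem 8. ∎

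### D.2 Proof of Theorem 10

Since $y\ne0$, we have $V>0$ and the algorithm never stops. Given $k$, choose $j\le k$ with $N\varepsilon_k=N\varepsilon_j=\eta\|x^j\|_1$. By Lemma 3(i), $J_k\le J_j\le(1+\eta/2)\|x^j\|_1$. Also $N\varepsilon_k\le\eta\|x^k\|_1\le\eta J_k$. Hence

$$
\frac{2\eta}{3}J_k\le N\varepsilon_k\le\eta J_k. \tag{20}
$$

Let $x^*$ be a minimizer of (1). Set $\gamma=\eta/12$ and $\beta=6/\eta$, let $W$ be given by (6), and let $q=\eta^3/(15552\,\kappa W)$. We claim that

$$
(1-\eta)J_a>V\quad\Longrightarrow\quad J_{a+W}\le(1-q)J_a.
$$

This is immediate if $J_{a+W}\le J_a/2$. Otherwise, (20) shows that $R=2J_a$ satisfies $R\le4J_{a+W}\le\beta N\varepsilon_{a+W}$. For $k\ge a$, we also have $\|x^k-x^*\|_1\le J_k+V\le R$, so Theorem 4 applies. By (20), inequality (7) would give $J_a-V\le\eta J_a$, contrary to the assumption. Thus (8) holds, and it reads $J_a-J_{a+W}\ge qJ_a$. This proves the claim.

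We have $V\le J_k\le J_0\le2\|x^0\|_1$ for all $k$. Therefore, the condition $(1-\eta)J_a>V$ can hold for at most $q^{-1}\log(2\|x^0\|_1/V)$ of the indices $a=0,W,2W,\dots$ By monotonicity, every later iterate satisfies

$$
\|x^k\|_1\le J_k\le\frac{V}{1-\eta}\le(1+2\eta)V.
$$

Since $W/q=O\big(\kappa\eta^{-5}\log^2\frac{2N}{t\eta}\big)$, the proof is complete. ∎
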